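# Learning Mixed Equilibria with Pure Quantum States

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under "follow the quantum regularized leader" (FTQL), only pure quantum states can be stable. A pure state still gives random outcomes when it is measured, so we ask which mixed equilibria of a finite game become stable outcomes of FTQL after an arbitrarily small quantum perturbation of the payoffs. For two players the answer is complete: every Nash equilibrium does, except when the best replies form a 2×2 coordination game. For any number of players, it suffices that one player has four best replies or that two players have three, and neither threshold can be lowered. Consequently, with idle registers, a single perturbation stabilizes any finite list of Nash equilibria at once. Complex phases are essential: with real amplitudes, only regular equilibria of index +1 can be stabilized among the regular ones.

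## 1. Introduction

Regularized learning selects against randomization. In finite games, only strict equilibria are asymptotically stable under "follow the regularized leader" (FTRL) [4], and perturbing the payoffs or duplicating actions does not change this. Lotidis, Mertikopoulos and Bambos [1] found a similar principle in quantum games. Only pure states can be stable and attracting under their FTQL dynamics, and variationally stable states do attract. In zero-sum games with a full-rank equilibrium, the dynamics are recurrent [1, 3].

The two principles say different things to someone who only watches the outcomes. A mixed strategy $x$ and the pure state $\sum_\alpha \sqrt{x_\alpha}\,|\alpha\rangle$ produce the same statistics. Since Harsanyi [5], mixed equilibria have been interpreted as limits of pure equilibria of perturbed games. Here the Born rule can play the part of Harsanyi's private information, which leads us to ask:

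> *Which mixed equilibria of a finite game are limits of stable pure equilibria of nearby quantum games?*
>
> *Does the bias of FTQL towards pure states leave any trace in the observed play?*

**Our contributions.** We call the equilibria in the first question *purifiable*. Stability is meant locally, for players whose accumulated payoffs point close to the equilibrium payoffs (Definition 1). We show that:

1. A two-player equilibrium is purifiable unless its best replies form a 2×2 coordination game. No genericity assumption is needed.
2. With any number of players, an equilibrium is purifiable if one player has at least four best replies, or if two have at least three. This fails on an open set of 3×2×2 games.
3. With idle registers, any finite list of equilibria can be stabilized simultaneously.
4. With real amplitudes, a regular two-player equilibrium is purifiable exactly when its index is +1.

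The two-player exception does not depend on our notion of stability. In every nearby quantum game, almost every orbit of matrix multiplicative weights fails to settle near it.

**Related work.** The learnability of Harsanyi's purified equilibria has been studied for fictitious play and best-response dynamics [6–9], and Ely and Sandholm [8] give a dynamic purification theorem. There, the distribution of payoff shocks is a free nonlinear parameter, which can be chosen to flatten the best response near equilibrium. A quantum perturbation is multilinear, so this is not possible. In dynamics on mixed strategies, stability is also tied to index +1 [14, 15].

Toonsi and Shamma [10] stabilize every regular completely mixed equilibrium by adding to the learning rule a controller designed for the game. We borrow their view of stabilization as a feedback problem. In our case the learning rule is unchanged, and the phases of the players' states act as the controller.

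In quantum games, square roots of Nash equilibria are known to be equilibria [12], and Iqbal and Toor [11] use entanglement to make one rock–paper–scissors equilibrium evolutionarily stable. The convergence results of [1, 2] for general games require variational stability, which reaches only locally zero-sum equilibria (Proposition 2). Our perturbations depend on the game, so they do not conflict with impossibility results for uncoupled quantum learning [13].

## 2. Preliminaries

**Notation.** Complex spaces are also viewed as real Euclidean spaces, with $\langle z,w\rangle=\operatorname{Re}z^\dagger w$. We write $\mathbf i=\sqrt{-1}$, and $\odot$ for the entrywise product. A real-linear map on a direct sum indexed by the players is *hollow* if its diagonal blocks vanish.

**Quantum games.** Each of $N\ge2$ players chooses a density matrix $X_i$ on $\mathbb C^{d_i}$. A game is a tuple $R=(R_i)$ of Hermitian operators on $\bigotimes_j\mathbb C^{d_j}$, with payoffs
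$$u_i(X)=\operatorname{tr}[R_i(X_1\otimes\dots\otimes X_N)]=\operatorname{tr}[X_iV_i(X)],$$
where $V_i(X)$ does not depend on $X_i$. An equilibrium is *strict* if every player has a unique best response. This means that $X_i=\psi_i\psi_i^\dagger$, where $\psi_i$ spans the top eigenspace of $V_i(X)$.

**Learning dynamics.** The dynamics of [1] are
$$\dot Y_i=V_i(X),\qquad X_i=Q_i(Y_i):=\arg\max_{X_i'}\{\operatorname{tr}[Y_iX_i']-\operatorname{tr}\theta_i(X_i')\},\tag{FTQL}$$
where $\theta_i$ is continuous on $[0,1]$ and $\inf_{(0,1]}\theta_i''>0$. The map $Q_i$ is Lipschitz, and $Q_i(Y_i)$ commutes with $Y_i$ [1, Lemmas A.1–A.2]. The choice $\theta_i(x)=x\log x$ gives *matrix multiplicative weights* (MMW), with $Q_i(Y)=e^Y/\operatorname{tr}e^Y$.

**Finite games.** Let $\Gamma$ be a finite game with action sets $\mathcal A_i$ and multilinear payoffs $U_i$. We identify it with the quantum game $R_i^\Gamma=\sum_\alpha U_i(\alpha)|\alpha\rangle\langle\alpha|$, in which $u_i(X)=U_i(\operatorname{diag}X)$.

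Fix a Nash equilibrium $x$ of $\Gamma$. Let $\mathcal B_i$ be the set of pure best replies of player $i$, and put $n_i=|\mathcal B_i|-1$. Player $i$ is *indifferent* if $n_i\ge1$. Set
$$K_i=\{z\in\mathbb R^{\mathcal B_i}:\langle z,\sqrt{x_i}\rangle=0\},\qquad K=\textstyle\bigoplus_iK_i,$$
so that $\dim K_i=n_i$. The *interaction matrix* of $x$ is the hollow map $A$ on $K$ given by
$$\langle z_i,A_{ij}z_j\rangle=2\,U_i(\sqrt{x_i}\odot z_i,\ \sqrt{x_j}\odot z_j;\ x_{-ij}).$$
We call $x$ *regular* if $\mathcal B_i=\operatorname{supp}x_i$ for all $i$ and $A$ is invertible. In that case $A/2$ is similar to the Jacobian of the replicator dynamics on the face of $x$, and the *index* of $x$ is $\operatorname{sign}\det(-A)$ [14].

Finally, $x$ is a *binary coordination point* if at least two players are indifferent, each of them has $n_i=1$, and $A_{ij}A_{ji}>0$ for each pair of them. For two players, this says that $x$ is the mixed equilibrium of a 2×2 subgame with two strict equilibria, and that all other actions are strictly worse against $x$.

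## 3. Stability and purification

**Notions of stability.** The state variable of (FTQL) is the score $Y$, so we define stability in terms of scores.

**Definition 1.** A state $X^*$ is *score-stable* if, for each neighborhood $\mathcal U$ of $X^*$, there are a neighborhood $\mathcal W$ of $V(X^*)$ and a number $s_0>0$ with the following property. Every orbit with $Y(0)\in s\mathcal W$ for some $s\ge s_0$ stays in $\mathcal U$ and converges to $X^*$.

Such initial scores describe players with a long record of approximately equilibrium payoffs. They fill an open set of infinite volume. For FTRL in a finite game, the same definition selects exactly the strict equilibria, as asymptotic stability does. The *consistent asymptotic stability* of [1] tests all nearby consistent states, whatever their scores, and we do not claim that property for the equilibria constructed below.

**A spectral test.** Let $P=(\psi_i\psi_i^\dagger)_i$ be a pure profile, and let $T_i=\psi_i^\perp$. Define
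$$\iota_iz=z\psi_i^\dagger+\psi_iz^\dagger\quad(z\in T_i),\qquad \zeta_i(X)=(I-P_i)X\psi_i ,$$
so that $\zeta_i(\iota_iz)=z$. The *gap* $S=\bigoplus_i S_i$ and the hollow *coupling* $L$ are the maps on $\bigoplus_iT_i$ given by
$$S_i=\text{the compression of }u_i(P)I-V_i(P)\text{ to }T_i,\qquad \langle z_i,L_{ij}z_j\rangle=\tfrac12u_i(\iota_iz_i,\iota_jz_j;P_{-ij}).$$
The gap is complex-linear and Hermitian, while the coupling is only real-linear. At a strict equilibrium $S\succ0$, and we put $M=S^{-1}L$.

**Proposition 1.** *For any choice of regularizers:*

1. *A score-stable state is a strict equilibrium, and all eigenvalues of $M$ satisfy $\operatorname{Re}\lambda\le1$.*
2. *A strict equilibrium with $\max\operatorname{Re}\lambda<1$ is score-stable. Convergence has rate $O(t^{-\gamma})$ for every $\gamma<\min\{1,1-\max\operatorname{Re}\lambda\}$, and all nearby games have a nearby score-stable state.*

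The proof, in Appendix A, compares (FTQL) with best-response dynamics in logarithmic time. This follows an idea of Hofbauer, Sorin and Viossat [16].

**Definition 2.** A Nash equilibrium $x$ of $\Gamma$ is *purifiable* if there are quantum games $R^k\to R^\Gamma$ with score-stable states $X^k$ such that $\operatorname{diag}X^k\to x$.

To see the difficulty, take $\psi_i=\sqrt{x_i}$ in the unperturbed game. Write $K_i^{\mathbb C}=K_i\oplus\mathbf iK_i$. Then $T_i=K_i^{\mathbb C}\oplus\mathbb C^{\mathcal A_i\setminus\mathcal B_i}$, and the identity $\operatorname{diag}(\iota_iz)=2\psi_i\odot\operatorname{Re}z$ gives
$$S^\Gamma=0\oplus(\text{a positive diagonal matrix}),\qquad L^\Gamma=(A\operatorname{Re})\oplus0.\tag{1}$$
We call vectors in $K_i$ *amplitudes* and vectors in $\mathbf iK_i$ *phases*. A small perturbation opens only a small gap on $K^{\mathbb C}$, so $M$ is very large when $A\ne0$. Since $\operatorname{tr}M=0$, its eigenvalues must nevertheless stay in a bounded strip around the imaginary axis.

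The sufficient condition of [1] is rarely available here. A state $X^*$ is *variationally stable* if $\sum_i\operatorname{tr}[V_i(X)(X_i-X_i^*)]<0$ for all $X\neq X^*$ near $X^*$.

**Proposition 2.** *Variationally stable states are score-stable. The states $X^k$ in Definition 2 can be chosen variationally stable if and only if $A+A^\top=0$.*

## 4. A purification theorem

We can now state the main result.

**Theorem 1.** *Let $x$ be a Nash equilibrium of a finite game.*

1. *If at most two players are indifferent, and in particular if $N=2$, then $x$ is purifiable if and only if it is not a binary coordination point.*
2. *If one player has at least four best replies, or two players have at least three, then $x$ is purifiable.*

*In the positive cases, the stable state is exactly $\sqrt x$ and $M$ has purely imaginary spectrum. The same perturbation therefore works for all regularizers, with rate $O(t^{-\gamma})$ for every $\gamma<1$.*

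Two examples show the mechanisms involved. Both use Lemma B.1, by which any small gap and any small change of the coupling can be produced by a small change of the payoffs.

**Example 4.1 (Pure coordination).** Let both players have three actions and receive $3/2$ if their actions agree, and $0$ otherwise. The uniform equilibrium has $A_{12}=A_{21}=I$. Use an orthonormal basis $(e,f)$ for player 1 and $(f,e)$ for player 2. Leave the phases uncoupled and take
$$L_{12}=\begin{pmatrix}\delta&1\\1&0\end{pmatrix},\qquad L_{21}=\begin{pmatrix}-\delta&1\\1&0\end{pmatrix},\qquad S_1=S_2=\begin{pmatrix}\delta^3/5&0\\0&\delta\end{pmatrix}.$$
The nonzero eigenvalues of $M$ satisfy $\lambda^2=5(-3\pm\sqrt5)/(2\delta^4)<0$. The worst equilibrium of the game is thus score-stable for every $\delta>0$.

**Example 4.2 (Index −1).** Let $A_{12}=I$ and $A_{21}=\operatorname{diag}(-1,1)$ in bases $(p_i,w_i)$. Couple the phase $q_1=\mathbf ip_1$ to $w_2$ by setting $\langle q_1,Lw_2\rangle=\delta$ and $\langle w_2,Lq_1\rangle=-\delta$. Let the gap be $\delta^3/2$ on $\mathbb Cp_1$ and $\delta$ elsewhere. The nonzero eigenvalues satisfy $\lambda^2=-2/\delta^4$ or $\lambda^2=-1/\delta^2$. Without the phase, the second value would be $+1/\delta^2$.

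**Idle registers.** A register that the referee ignores multiplies a player's number of best replies. This removes every exception.

**Corollary 1.** *Let $x^1,\dots,x^k$ be any Nash equilibria of a finite game, and give each player an idle register of dimension $2k$. Arbitrarily close to $R^\Gamma\otimes I$, there is an open set of quantum games each of which has $k$ score-stable states whose action distributions are arbitrarily close to $x^1,\dots,x^k$.*

**Perturbing only the measurement.** In a typical game, the payoff table can be left unchanged.

**Corollary 2.** *Suppose that $1,U_1,\dots,U_N$ are linearly independent functions of the action profile. Then the stabilization in Theorem 1 can be obtained by keeping the payoffs $U_i(\alpha)$ and replacing the measurement $\{|\alpha\rangle\langle\alpha|\}$ by an arbitrarily close positive operator-valued measure.*

**Proof sketch.** We choose amplitudes $p_1,p_2$ of two players along which their interests are opposed, and make the gap very small on $\mathbb Cp_1$ and $\mathbb Cp_2$. The two amplitudes then split off as a fast oscillation. Such separation of scales goes back to Fisher and Fuller [17].

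Because the gap is complex-linear, the phases $\mathbf ip_1$ and $\mathbf ip_2$ become just as sensitive. They do not affect classical payoffs, so very weak couplings turn them into a freely adjustable controller. Pole placement [18] then moves the remaining eigenvalues to the imaginary axis. With three or more indifferent players, the real part of the fast oscillation must also be cancelled, and this is where the extra best replies are used. The details are in Appendix B.

## 5. The limits of purification

We first show that the thresholds in Theorem 1 are sharp.

**Theorem 2.** *For any choice of regularizers, the following equilibria are not purifiable:*

1. *binary coordination points, with any number of players;*
2. *regular fully mixed equilibria of 2×2×2 games;*
3. *a fully mixed equilibrium of each game in a nonempty open set of 3×2×2 games.*

For example, the equilibrium of Jordan's three-player matching pennies [19] is not purifiable with one qubit per player. By Theorem 1, it becomes purifiable once one player has an additional idle qubit.

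For two players, the obstruction extends to mixed quantum states and to orbits that do not converge.

**Theorem 3.** *Let $x$ be a binary coordination point of a two-player game. There is $r>0$ such that, in every quantum game with $\|R-R^\Gamma\|\le r$, the MMW orbit of Lebesgue-almost every $Y(0)$ satisfies*
$$\limsup_{t\to\infty}\|\operatorname{diag}X(t)-x\|\ge r.$$

**Real amplitudes.** Call $x$ *real-purifiable* if Definition 2 holds with all payoff operators, states and scores restricted to real symmetric matrices.

**Proposition 3.** *A regular real-purifiable equilibrium has index +1. For two players, every regular equilibrium of index +1 is real-purifiable.*

Hence a regular two-player equilibrium of index −1 with at least three actions in each support can be stabilized with complex amplitudes, but not with real ones. Theorem 2 and Proposition 3 are proved in Appendix C, and Theorem 3 in Appendix D.

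## 6. Concluding remarks

The preference of FTQL for pure states places almost no restriction on observed play. For two players it excludes only binary coordination, and with idle registers it excludes no Nash equilibrium.

Our convergence results are local, and we give no lower bound on the width of the basins as the perturbation vanishes. We also leave one family only partly classified: equilibria with three or more indifferent players, all of whom have two best replies, except possibly one who has three.

## Appendix A. The spectral test

*Proof of Proposition 1.*

**Step 1: Large scores.** Suppose the top eigenvalue of a Hermitian matrix $Z$ exceeds the others by at least $g>0$, and let $\Pi(Z)$ be its eigenprojector. The state $X=Q_i(sZ)$ commutes with $Z$. Hence $X=(1-m)\Pi(Z)+X'$, where $X'\succeq0$ has trace $m$ and is supported on the orthogonal complement. By optimality of $X$,
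$$sgm\le s\operatorname{tr}[Z(\Pi(Z)-X)]\le\operatorname{tr}\theta_i(\Pi(Z))-\operatorname{tr}\theta_i(X).$$
The right side is bounded, so
$$\|Q_i(sZ)-\Pi(Z)\|\le C/(sg).\tag{A.1}$$

**Step 2: Logarithmic time.** Let $P$ be a strict equilibrium and $V^*=V(P)$. Put $Z=Y(t)/(s+t)$ and $\tau=\log(1+t/s)$. While $Z$ is near $V^*$, (A.1) gives
$$\frac{dZ}{d\tau}=V(X)-Z=f(Z)+O(e^{-\tau}/s),\qquad f(Z):=V(\Pi(Z))-Z.\tag{A.2}$$
The field $f$ is smooth near $V^*$ and vanishes there. First-order perturbation theory gives $d\Pi(V^*)=\iota S^{-1}\zeta$, and by definition $L=\zeta\,dV(P)\,\iota$. Therefore $df(V^*)+I=dV(P)\,\iota S^{-1}\zeta$ has the same nonzero eigenvalues as $M$.

**Step 3: Sufficiency.** Take $\gamma>0$ as in the statement. There is a Euclidean norm for which $\langle f(Z),Z-V^*\rangle\le-\gamma|Z-V^*|^2$ on a ball around $V^*$. While $Z$ stays in this ball,
$$|Z(\tau)-V^*|\le e^{-\gamma\tau}\big(|Z(0)-V^*|+C/s\big).$$
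If $Z(0)$ is close to $V^*$ and $s$ is large, then $Z$ never leaves the ball. Together with (A.1), this gives score-stability and the rate. Since $df(V^*)$ is invertible, the zero of $f$ persists in nearby games. The simplicity of its top eigenvalues and the spectral inequality persist too.

**Step 4: Necessity.** Let $X^*$ be score-stable and $V^*=V(X^*)$. For each $i$, take any top unit eigenvector $\phi_i$ of $V_i^*$. Given $\mathcal U$, the profile $Z=(V_i^*+\delta\phi_i\phi_i^\dagger)_i$ lies in $\mathcal W$ for small $\delta>0$. By (A.1), $Q(sZ)\to(\phi_i\phi_i^\dagger)_i$, so this limit lies in the closure of every $\mathcal U$. Thus $X_i^*=\phi_i\phi_i^\dagger$ for every choice of $\phi_i$, and $X^*$ is a strict equilibrium.

Now let $\mathcal O$ be a small closed ball around $V^*$. Choose $\mathcal U$ with $V(\mathcal U)\subset\mathcal O$, and shrink $\mathcal W$ so that it lies in $\mathcal O$. If $Z(0)\in\mathcal W$ and $s\ge s_0$, then $Z(\tau)$ is an average of $Z(0)$ and points of $V(\mathcal U)$, so it stays in $\mathcal O$. Let $s\to\infty$ in (A.2). By Grönwall's inequality, the orbits of $f$ starting in $\mathcal W$ stay in $\mathcal O$. So $V^*$ is Lyapunov stable for $f$, and $df(V^*)$ has no eigenvalue with positive real part. ∎

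The same proof applies to real symmetric matrices. It also applies to diagonal matrices, where $\Pi$ is locally constant, which justifies the remark on FTRL after Definition 1.

## Appendix B. The purification theorem

We prove the positive parts of Theorem 1 here. The negative part is contained in Theorem 2.

Call a hollow real-linear map $L$ on $K^{\mathbb C}$ *neutral* if $S^{-1}L$ has purely imaginary spectrum for some $S=\bigoplus_iS_i$ with each $S_i$ Hermitian positive definite. Zero eigenvalues are allowed.

**Lemma B.1.** *If $A\operatorname{Re}$ is a limit of neutral maps, then $x$ is purifiable, with the additional properties stated in Theorem 1.*

*Proof.* Take a neutral $L$ such that $E=L-A\operatorname{Re}$ has norm at most $\varepsilon$. Multiplying $S$ by a positive scalar keeps the spectrum imaginary, so we may assume $\|S\|\le\varepsilon$. Extend $S$ and $E$ by zero on the orthogonal complement of $K^{\mathbb C}$. With $\psi_i=\sqrt{x_i}$, define
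$$u_i(X)=U_i(\operatorname{diag}X)-\operatorname{tr}[S_iX_i]+2\sum_{j\ne i}\langle\zeta_i(X_i),E_{ij}\zeta_j(X_j)\rangle.\tag{B.1}$$
After inserting factors $\operatorname{tr}X_k=1$, this is real multilinear. It therefore defines a quantum game within $O(\varepsilon)$ of $R^\Gamma$.

Since $\zeta_j(P_j)=0$, we have $V_i(P)=V_i^\Gamma(P)-S_i$. By (1), $P$ is a strict equilibrium with $M=S^{-1}L\oplus0$. Proposition 1 applies. ∎

We will use single-input pole placement in the following form. If $\beta$ is a cyclic vector of a real $m\times m$ matrix $H$, then
$$c\mapsto c^\top\operatorname{adj}(\lambda-H)\beta\ \text{ is an isomorphism onto the real polynomials of degree}<m.\tag{B.2}$$
Indeed, if the polynomial vanishes, expanding $(\lambda-H)^{-1}$ at infinity gives $c^\top H^k\beta=0$ for all $k$, so $c=0$.

If at most one player is indifferent, then $A=0$, which is neutral. In the other cases we discard the players who are not indifferent, and order the rest so that $n_1\ge n_2\ge\cdots\ge1$.

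### Two indifferent players

Let $L$ be hollow on a sum $E_1\oplus E_2$ of real spaces of dimensions $k_1\ge k_2$, and let $S=S_1\oplus S_2\succ0$. Then
$$\det(\lambda S-L)=\lambda^{k_1-k_2}g(\lambda^2),\qquad g(s)=\det S\,\det(s-S_2^{-1}L_{21}S_1^{-1}L_{12}).$$
Call $(L,S)$ *elliptic* if $g$ has $k_2$ distinct negative roots.

Given unit vectors $p_i\in E_i$, split off their span and write
$$L=\begin{pmatrix}J&F\\G&C\end{pmatrix},\qquad J=\begin{pmatrix}0&a_{12}\\a_{21}&0\end{pmatrix},\qquad a_{ij}=\langle p_i,Lp_j\rangle.\tag{B.3}$$
If $J$ is invertible, the Schur complement $\hat L=C-GJ^{-1}F$ is again hollow, because each of $F$, $J^{-1}$ and $G$ exchanges the two players.

**Lemma B.2.** *If $a_{12}a_{21}<0$ and $(\hat L,\hat S)$ is elliptic, then $(L,\mu I_2\oplus\hat S)$ is elliptic for all small $\mu>0$.*

*Proof.* Let $\hat g$ and $g_\mu$ be the polynomials of the two pairs. By Schur's formula, $g_\mu\to|a_{12}a_{21}|\hat g$ as $\mu\to0$. So the $k_2-1$ simple negative roots of $\hat g$ persist. At a fixed negative point to their left, $g_\mu$ has sign $(-1)^{k_2-1}$ for small $\mu$. Near $-\infty$ it has sign $(-1)^{k_2}$, which gives the last root. ∎

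*Proof of Theorem 1, Part 1.* Suppose $x$ is not a binary coordination point. Then there are unit vectors $p_i\in K_i$ for which $A$ has $a_{12}a_{21}\le0$. For $n_1=1$ this is the hypothesis, and for $n_1\ge2$ we can take $p_1\perp A_{12}p_2$. Perturb $A$ slightly so that $a_{12}a_{21}<0$.

Let $W_i=K_i\ominus p_i$. Since $\dim W_1\ge\dim W_2$, a further small change of the block $C$ gives the map $H=\hat A_{21}\hat A_{12}$ on $W_2$ distinct eigenvalues. It then has a real cyclic vector $\beta$. By (B.2) and the identity
$$\det(\lambda-H-\beta c^\top)=\det(\lambda-H)-c^\top\operatorname{adj}(\lambda-H)\beta,$$
there is $c$ such that $H+\beta c^\top$ has distinct negative eigenvalues. If $W_2=0$, take $\beta=c=0$.

Adjoin the phase $q_1=\mathbf ip_1$ to the space of player 1. Set $Lq_1=\beta$ and $\langle q_1,Lw\rangle=c^\top w$ for $w\in W_2$, with no other new entries. The new Schur complement satisfies $\hat L_{21}\hat L_{12}=H+\beta c^\top$, so $(\hat L,I)$ is elliptic. By Lemma B.2, $L$ is elliptic with weight $\mu$ on $p_1,p_2$ and weight 1 elsewhere.

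Now multiply the row and the column of $q_1$ in $\lambda S-L$ by $\sqrt\mu$. This does not change the roots. The weight of $q_1$ becomes $\mu$, and its couplings become $\sqrt\mu\,\beta$ and $\sqrt\mu\,c$, which tend to zero. Leave all other phases uncoupled, and give them the weights of their amplitudes. Then $S$ equals $\mu$ on $\mathbb Cp_1\oplus\mathbb Cp_2$ and 1 on the complement, so it is Hermitian. Lemma B.1 applies. ∎

### Three or more indifferent players

*Proof of Theorem 1, Part 2.* By Part 1 we may assume that at least three players are indifferent. The hypothesis says that $n_1\ge3$ or $n_2\ge2$.

**Step 1: Reducing the largest player.** Let $r=\sum_{i\ge2}n_i\ge2$. We may assume $n_1\le r+1$. Otherwise, replace $K_1$ by a subspace of dimension $r+1\ge3$ that contains the ranges of all the $A_{1j}$. The rows of $A$ on its orthogonal complement vanish. We leave all entries involving that complement unchanged and give it weight 1. By block triangularity, it contributes only zero eigenvalues.

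**Step 2: Cancelling a trace.** There are unit vectors $p_i\in K_i$, $i=1,2,3$, for which $A$ has $a_{12}=a_{13}=0$. If $n_1\ge3$, take $p_1$ orthogonal to $A_{12}p_2$ and $A_{13}p_3$. If $n_2\ge2$, take $p_1\perp A_{13}p_3$ and then $p_2\perp A_{12}^\top p_1$.

Put $q_i=\mathbf ip_i$ and
$$W=(K\ominus\operatorname{span}(p_1,p_2))\oplus\mathbb Rq_3,\qquad m=\dim W=n_1+r-1.$$
Fix an orthonormal basis of $W$ that contains $p_3$ and $q_3$, with each vector belonging to one player. Let $D$ be diagonal in this basis, with entry $\sigma>0$ at $p_3,q_3$ and 1 elsewhere.

Write hollow maps $L$ on $\operatorname{span}(p_1,p_2)\oplus W$ as in (B.3), and let $H=D^{-1}(C-GJ^{-1}F)$. Summing over the basis of $W$ gives
$$\operatorname{tr}H=-\frac1{a_{12}a_{21}}\sum_w\frac{\kappa_w}{D_{ww}},\qquad\kappa_w=a_{12}L_{p_2w}L_{wp_1}+a_{21}L_{p_1w}L_{wp_2}.$$
When $a_{12}a_{21}a_{32}\ne0$, this trace is affine in $a_{13}$ with nonzero slope. It vanishes exactly when
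$$a_{13}=-\frac{a_{12}a_{23}a_{31}+\kappa_{q_3}+\sigma\sum_{w\ne p_3,q_3}\kappa_w}{a_{21}a_{32}}.\tag{B.4}$$

Start from $A$, extended by zero on $q_3$, so that $\kappa_{q_3}=0$. First perturb $a_{21}$ and $a_{32}$ to make them nonzero. Then choose $a_{12}$ of sign opposite to $a_{21}$, with $|a_{12}|$ and $\sigma$ so small that the right side of (B.4) is as small as desired. Define $a_{13}$ by (B.4). The resulting $L$ is arbitrarily close to $A$, and it has $a_{12}a_{21}<0$ and $\operatorname{tr}H=0$. From now on $\sigma$ is fixed.

**Step 3: Making $q_3$ cyclic.** Eliminate $a_{13}$ using (B.4). Then $\det[q_3,Hq_3,\dots,H^{m-1}q_3]$ is a rational function of the other entries of $L$. We show that it is not identically zero.

The numbers of basis vectors of $W$ belonging to the players are $m_1=n_1-1$, $m_2=n_2-1$, $m_3=n_3+1$, and $m_i=n_i$ for $i\ge4$. Since $2\le n_1\le r+1$ and the $n_i$ are ordered,
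$$2m_3\le m+1,\qquad 2m_i\le m\quad(i\ne3).$$
Hence the basis can be listed, starting at $q_3$, so that consecutive vectors belong to different players. To do so, always move to a different player with the most vectors left. After each move, the same inequalities hold for the remaining vectors, with the new player in the role of player 3.

Let $C$ be the shift along this list, and set $F=0$ and $a_{12}=-a_{21}=1$. Let $G$ vanish except for $a_{32}=1$. Then (B.4) holds, and $q_3$ is cyclic for $H=D^{-1}C$.

A nonzero rational function is nonzero on a dense set. After an arbitrarily small further perturbation, the map of Step 2 therefore also has $q_3$ cyclic for $H$.

**Step 4: Feedback through two phases.** Given $c\in W$, let $c_2$ be its component in the space of player 1, and put $c_1=c-c_2$. For $\mu>0$, extend $L$ by
$$Lq_i=\sqrt\mu\,\sigma q_3,\qquad\langle q_i,Lw\rangle=\sqrt\mu\,c_i^\top w\qquad(i=1,2,\ w\in W),$$
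with all other new entries zero. The extension is hollow. Let $S$ equal $\mu$ on $\mathbb Cp_1\oplus\mathbb Cp_2$, $\sigma$ on $\mathbb Cp_3$, and 1 on the complement.

Eliminating $q_1$ and $q_2$ shows that, up to a positive constant and a power of $\lambda$, the polynomial $\det(\lambda S-L)$ equals
$$\Phi(\lambda)=\det\begin{pmatrix}\mu\lambda I-J&-F&0\\-G&\lambda D-C&-\sigma q_3\\0&-c^\top&\lambda\end{pmatrix}=\sum_{k=0}^{m+3}\varphi_k\lambda^k.$$
We let $a_{13}$ vary again, so that the $\varphi_k$ are polynomials in $(\mu,c,a_{13})$. We have $\varphi_{m+3}=\mu^2\sigma^2$. We also have $\varphi_{m+2}=0$, because $J$ and $C$ have zero diagonal. At $\mu=0$,
$$\Phi(\lambda)=|a_{12}a_{21}|\,\sigma^2\big[\lambda\det(\lambda-H)-c^\top\operatorname{adj}(\lambda-H)q_3\big].$$

At $\mu=0$, the coefficient $\varphi_m$ is a fixed nonzero multiple of $\operatorname{tr}H$. It thus vanishes at the value (B.4), has nonzero derivative in $a_{13}$, and does not depend on $c$. By (B.2), the map $c\mapsto(\varphi_0,\dots,\varphi_{m-1})$ is an affine bijection at that value of $a_{13}$. So the system $\varphi_0=\dots=\varphi_m=0$ has a solution at $\mu=0$ whose Jacobian in $(c,a_{13})$ is invertible.

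By the implicit function theorem, this solution continues to small $\mu>0$. Along it,
$$\Phi(\lambda)=\lambda^{m+1}(\mu^2\sigma^2\lambda^2+\varphi_{m+1}),\qquad\varphi_{m+1}\to|a_{12}a_{21}|\sigma^2>0.$$
All roots are imaginary, so $L$ is neutral. The changes made in this step tend to zero with $\mu$, and Lemma B.1 applies. ∎

### The corollaries

*Proof of Corollary 1.* Write the actions as triples $(\alpha,l,b)$, with a label $l\in\{1,\dots,k\}$ and a bit $b$. Give player $i$ a small bonus when her label agrees with that of player $i+1$, cyclically. Playing $x^l$ with label $l$ and bit 0 is an equilibrium of this finite game. Its best replies are $\mathcal B_i(x^l)\times\{l\}\times\{0,1\}$.

If $x^l$ is strict in $\Gamma$, the interaction matrix of this equilibrium is zero. Otherwise some player has at least four best replies. In both cases we obtain a stabilizing perturbation of the form (B.1), and it depends only on the $(l,l)$ blocks of the states.

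Add these $k$ perturbations. At the pure state with label $l'\ne l$, the matrices $P_i$ and $\iota_iz$ have zero $(l,l)$ block. The $l$-th perturbation therefore leaves the coupling at that state unchanged, and it only increases the gap on actions that are not best replies. So each of the $k$ states keeps its matrix $M$. Proposition 1 gives stability and openness. ∎

*Proof of Corollary 2.* Choose real functions $c_i$ on the set $\mathcal A$ of action profiles with $\sum_\alpha c_i(\alpha)=0$ and $\sum_\alpha c_i(\alpha)U_j(\alpha)=\delta_{ij}$. Given a stabilizing game $R$, put
$$\Omega_\alpha=(1-\eta)\Big(|\alpha\rangle\langle\alpha|+\sum_ic_i(\alpha)(R_i-R_i^\Gamma)\Big)+\frac{\eta}{|\mathcal A|}I.$$
These operators sum to $I$, and they are positive semidefinite for some $\eta=O(\|R-R^\Gamma\|)$. Moreover, $\sum_\alpha U_i(\alpha)\Omega_\alpha$ equals $(1-\eta)R_i$ plus a multiple of $I$. This game has the same strict equilibria as $R$, with the same matrices $M$. ∎

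## Appendix C. Trace and determinant obstructions

Suppose $R^k$ and $X^k$ are as in Definition 2. By Proposition 1, $X^k$ is a strict equilibrium, given by unit vectors $\psi_i^k$. Local diagonal unitaries fix $R^\Gamma$, so we may assume that the $\psi_i^k$ have nonnegative entries. Then $\psi_i^k\to\sqrt{x_i}$. Identifying their orthogonal complements by rotations that tend to the identity, we get
$$S^k\to S^\Gamma,\qquad L^k\to L^\Gamma.\tag{C.1}$$

*Proof of Theorem 2.* We drop the index $k$. Let $\nu$ be the size of the real matrix $M$. Its eigenvalues sum to zero and have real part at most 1, so $|\operatorname{Re}\lambda|\le\nu$. Writing $\lambda=a+\mathbf ib$, we have $\operatorname{tr}M^2=\sum(a^2-b^2)$ and $\operatorname{tr}M^3=\sum(a^3-3ab^2)$. Hence
$$\operatorname{tr}M^2\le\nu^3,\qquad|\operatorname{tr}M^3|\le4\nu^4+3\nu|\operatorname{tr}M^2|.\tag{C.2}$$

Let $\rho_i=\|S_i^{-1}\|$. By (1) and (C.1), $\rho_i\to\infty$ if player $i$ is indifferent, and $\rho_i$ is bounded otherwise. For indifferent players, pass to a subsequence along which $S_i^{-1}/\rho_i$ converges. The limit is a nonzero positive semidefinite Hermitian map annihilated by $S_i^\Gamma$, so it is supported on $K_i^{\mathbb C}$. Its real part $H_i$ is a nonzero positive semidefinite map on $K_i$.

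*Part 1.* Summing over ordered pairs of indifferent players,
$$\operatorname{tr}M^2=\sum_{i\ne j}\rho_i\rho_j\big(\operatorname{tr}[H_iA_{ij}H_jA_{ji}]+o(1)\big)+O(\max_i\rho_i).$$
At a binary coordination point, every trace on the right is positive. So $\operatorname{tr}M^2\to\infty$, contradicting (C.2).

*Parts 2 and 3.* Here there are three players, all indifferent, and $H_2,H_3$ are positive scalars. Then
$$\operatorname{tr}M^3=3\rho_1\rho_2\rho_3\big(H_2H_3\operatorname{tr}[H_1\Theta]+o(1)\big),\qquad\Theta=A_{12}A_{23}A_{31}+A_{13}A_{32}A_{21}.$$
On the other hand, $\operatorname{tr}M^2=o(\rho_1\rho_2\rho_3)$. So (C.2) forces $\operatorname{tr}[H_1\Theta]=0$.

At a regular fully mixed equilibrium of a 2×2×2 game, $\Theta=\det A\ne0$. This proves Part 2.

For 3×2×2 games, we get a contradiction whenever $\Theta+\Theta^\top\succ0$. Take
$$A_{12}=A_{31}^\top=e_1,\qquad A_{13}=A_{21}^\top=e_2,\qquad A_{23}=A_{32}=1.$$
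Then $\Theta=I$ and $A$ is invertible. This $A$ is the interaction matrix of the uniform equilibrium $x$ of the game
$$U_i(y)=\tfrac12\sum_{j\ne i}\Big\langle\frac{y_i-x_i}{\sqrt{x_i}},A_{ij}\frac{y_j-x_j}{\sqrt{x_j}}\Big\rangle.$$
A regular equilibrium persists and varies continuously with the game, so the obstruction holds on an open set. ∎

*Proof of Proposition 2.* A variationally stable state $P$ is a strict equilibrium, as unilateral deviations show. At the pure profile with vectors proportional to $\psi_i+z_i$,
$$\sum_i\operatorname{tr}[V_i(X)(X_i-P_i)]=-\langle z,Sz\rangle+2\langle z,Lz\rangle+O(|z|^3).$$
Hence $L+L^\top\preceq S$. All eigenvalues of $M$ then have real part at most $1/2$, and $P$ is score-stable. If all the $X^k$ are variationally stable, (C.1) gives $A+A^\top\preceq0$. This matrix has trace zero, so it vanishes.

Conversely, suppose $A+A^\top=0$. Take $\psi_i=\sqrt{x_i}$ and add $\varepsilon\operatorname{tr}[P_iX_i]$ to the payoff of player $i$. For any state $X$, put $m=\sum_i(1-\operatorname{tr}[P_iX_i])$ and $z_i=\zeta_i(X_i)$. Then $|z|^2\le m$ and $X_i=P_i+\iota_iz_i+O(m)$. The sum above is at most $-\varepsilon m+2\langle z,L^\Gamma z\rangle+O(m^{3/2})$. The middle term vanishes, so the sum is negative for small $m>0$. ∎

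*Proof of Proposition 3.* Proposition 1, Lemma B.1 and (C.1) hold over the reals, with the phases omitted. Since $M^k$ has no real eigenvalue above 1, we have $\det(S^k-L^k)\ge0$. In the limit, (1) gives $\det(-A)\ge0$. A regular equilibrium therefore has index +1.

For two players, regularity implies $n_1=n_2=n$. We show by induction on $n$ that every hollow $A$ with $\det(-A)>0$ is a limit of maps that are elliptic for some $S$. For $n\le1$, $A$ is itself elliptic.

For $n\ge2$, choose $p_1\perp A_{12}p_2$, and perturb so that $a_{12}a_{21}<0$ while keeping $\det(-A)>0$. The Schur complement satisfies $\det(-\hat A)=\det(-A)/|a_{12}a_{21}|>0$. By induction, a small change of $C$ makes it elliptic for some $\hat S$. Lemma B.2 completes the induction, and Lemma B.1 gives the result. ∎

## Appendix D. Coordination under matrix multiplicative weights

The argument uses an invariant cone, as in the theory of monotone systems [20].

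*Proof of Theorem 3.* Label the actions so that $\mathcal B_i=\{1,2\}$, and let $\Xi=\operatorname{diag}(1,-1,0,\dots,0)$. Call a diagonal matrix *flat* if its first two entries are equal.

With two players, $V_i$ is a linear function of the opponent's state. Put $D_i=V_i^\Gamma(\Xi)$ and $a_i=\operatorname{tr}[\Xi D_i]$, so that $D_i-a_i\Xi/2$ is flat. By hypothesis $a_1a_2>0$. Exchanging the two best replies of one player if necessary, we may assume $a_1,a_2>0$.

Let $v_i$ be the diagonal matrix of the payoffs of player $i$ against $x$. Its top eigenspace is spanned by the first two coordinates. Fix $\eta>0$ with $|x_{i1}-x_{i2}|\le1-3\eta$ for both players, and put $\varphi(Y)=\operatorname{tr}[\Xi Q(Y)]$. All constants below depend only on $\Gamma$ and $x$, and $r$ is sufficiently small.

If $\limsup\|\operatorname{diag}X(t)-x\|<r$, then $V_i(X(t))=v_i+O(r)$ for large $t$. So, for a suitable constant $C_0$, the score $Y=Y_i(t)$ of each player eventually satisfies
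$$t\ge1/r,\qquad\|Y/t-v_i\|\le C_0r,\qquad|\varphi(Y)|\le1-2\eta.\tag{D.1}$$

**Step 1: The derivative of $Q$.** Assume (D.1). Let $y_1\ge y_2\ge\cdots$ be the eigenvalues of $Y$, and put $\Delta=y_1-y_2$ and $\rho=1/(1+\Delta)$. Then $\rho\ge c/(rt)$. We claim that, for flat $\Lambda$,
$$\|dQ(Y)\|\le C\rho,\qquad\|dQ(Y)\Lambda\|\le Cr\rho\|\Lambda\|,\qquad\operatorname{tr}[\Xi\,dQ(Y)\Xi]\ge c\rho.\tag{D.2}$$

Let $\xi_\alpha$ be the eigenvalues of $Q(Y)$. The map $dQ(Y)$ is the Hessian of $\log\operatorname{tr}e^Y$, so it is self-adjoint. In an eigenbasis of $Y$, its quadratic form is (compare [1, Eq. (QRD)])
$$\operatorname{tr}[E\,dQ(Y)E]=\sum_{\alpha<\beta}\Big(\xi_\alpha\xi_\beta(E_{\alpha\alpha}-E_{\beta\beta})^2+2\,\frac{\xi_\alpha-\xi_\beta}{y_\alpha-y_\beta}\,|E_{\alpha\beta}|^2\Big).$$
For $\beta\ge3$ we have $y_2-y_\beta\ge ct$ and $\xi_\beta\le e^{-ct}$. The corresponding coefficients are thus $O(1/t)=O(r\rho)$.

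The two coefficients of the pair $(1,2)$ are comparable to $e^{-\Delta}$ and $\rho$. This gives the first bound. That pair depends only on the traceless part of the compression of $E$ to the top two eigenvectors. Their span is within $O(r)$ of the span of the first two coordinates, which gives the second bound.

Up to $O(r)$, the compression of $\Xi$ has diagonal entries $\pm\omega$ and off-diagonal entries of modulus $\sqrt{1-\omega^2}$, for some $\omega\in[-1,1]$. Therefore
$$\operatorname{tr}[\Xi\,dQ(Y)\Xi]\ge c\big(e^{-\Delta}\omega^2+\rho(1-\omega^2)\big)-Cr\rho,\qquad\varphi(Y)=\omega\tanh(\Delta/2)+O(r).$$
By (D.1), either $|\omega|\le\sqrt{1-\eta}$ or $\Delta$ is bounded by a constant. The third bound follows in both cases.

**Step 2: An invariant cone.** Let
$$\mathcal C_i=\{s(D_i+E):s>0,\ \|E\|<\epsilon_0\},$$
where $\epsilon_0$ is a small constant independent of $r$. This is an open convex cone. For $\delta\in\mathcal C_i$, the number $\operatorname{tr}[\Xi\delta]$ is comparable to $\|\delta\|$, and (D.2) gives $d\varphi(Y)\delta\ge c\rho\|\delta\|$.

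Suppose $Y$ and $Y'$ satisfy (D.1) for player $i$ at time $t$, and that $\delta=Y'-Y\in\mathcal C_i$. Then the segment between them satisfies (D.1). Indeed, the second condition is convex. Along the segment, $\varphi$ has positive derivative whenever $|\varphi|\le1-2\eta$. It can thus leave this interval only upwards, and it could not then return.

Put $m=\varphi(Y')-\varphi(Y)$. Integrating (D.2) along the segment gives
$$m\ge c\|\delta\|/(rt),\qquad\|Q(Y')-Q(Y)\|\le Cm.$$
By self-adjointness and the second bound in (D.2), the diagonal part of $Q(Y')-Q(Y)$ is $m\Xi/2+O(rm)$. Since $\|R-R^\Gamma\|\le r$, the payoff field of the opponent $j$ satisfies
$$V_j(Q(Y'))-V_j(Q(Y))=\tfrac m2\big(D_j+O(r)\big)\in\mathcal C_j.\tag{D.3}$$

**Step 3: Conclusion.** For an integer $T\ge1/r$, let $\mathcal Y_T$ be the closed set of values $Y(T)$ for which both players satisfy (D.1) at all times $t\ge T$.

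Suppose two points of $\mathcal Y_T$ differ by an element of $\mathcal C_1\times\mathcal C_2$. By (D.3), the difference of their orbits has its derivative in this convex cone for as long as it lies in the cone. Hence it stays there. The positive quantity $\ell=\sum_i\operatorname{tr}[\Xi(Y_i'-Y_i)]$ then satisfies
$$\dot\ell\ge\frac{c}{rt}\,\ell\ge\frac2t\,\ell.$$
So $\ell$ grows at least quadratically, which is impossible because $V$ is bounded.

It follows that $\mathcal Y_T$ meets each line parallel to $(D_1,D_2)$ at most once, so it is null by Fubini's theorem. The time-$T$ map of MMW is a diffeomorphism. Taking the union over $T$ of the preimages of $\mathcal Y_T$ completes the proof. ∎
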